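\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\node}{\mathcal N}
\newcommand{\edge}{\mathcal E}
\newcommand{\gen}{\mathcal G}
\newcommand{\load}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A Short Proof of Convergence and Optimality for Load-Side Primary Frequency Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Zhao, Topcu, Li and Low that frequency-based load control drives a power network, from any initial state, to the solution of an optimal load control (OLC) problem. The setting is theirs: a connected network of generator and load buses with linearized branch flows, positive line and damping constants, a constant disturbance, and strictly convex costs on compact intervals. We need the costs to be only once continuously differentiable. The proof writes down the limit in advance and then differentiates two scalar functions along the trajectory. It does not eliminate the load buses or differentiate the control law, it uses no invariance principle or strong duality theorem, and it treats trees and meshes alike.
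\end{abstract}

\section{Introduction}

\subsection{Motivation}

When supply and demand in a power network fall out of balance, the bus frequencies leave their nominal value. Primary frequency control restores the balance within seconds by making power injections respond to the local frequency. Loads can provide this response as well as generators, an idea that goes back to Schweppe \emph{et al.} \cite{schweppe}. Its basic network guarantee is due to Zhao, Topcu, Li and Low \cite[Thm.~1]{ztll}. In their linearized model, if every controllable load matches its marginal disutility to the local frequency deviation, as far as its limits allow, then the network settles at a state of least total cost.

The proof in \cite{ztll} passes through five lemmas and two auxiliary theorems. It obtains equilibria from strong duality, removes the load buses by the inverse function theorem, and shows that the reduced Lagrangian is concave-convex. It then applies LaSalle's invariance argument and finishes separately for trees and meshes. Several of these steps differentiate the control law, which can have corners where a load saturates and need not even be Lipschitz. The theorem has become a template for controller design, so a direct proof that covers all admissible costs is worth having.

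\subsection{Summary}

We first compute the limit from the data and the initial branch flows. Relative to this point the network is a system of masses, springs and nonlinear dampers, in which the load buses have zero mass. Let $x$ be the vector of frequency errors and $r$ the vector of power mismatches at the buses. The energy $U$ and one further function $W$ satisfy
\[
\dot U\le -x^TDx,\qquad \dot W=-\|r\|^2+x^TM\Lambda x,
\]
where $D$, $M$ and $\Lambda$ are the damping, inertia and Laplacian matrices. The first relation makes $x$ square integrable, and the second then does the same for $r$. So both are small at some common times. At those times the energy is small, and it can never grow back. This is the entire convergence argument. Optimality of the limit follows by using the definition of the dual function twice.

Beyond one-variable calculus, the proof needs only the pseudoinverse of a symmetric matrix and the fact that its range is the orthogonal complement of its kernel.

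\subsection{Prior work and structure of paper}

The function $U$ is classical. It is the quadratic function of Arrow, Hurwicz and Uzawa \cite{ahu} that is used in \cite{ztll}, and a linearized form of the energy in \cite{bergenhill}. Later analyses of load control \cite{mzl,kdl} and of general saddle flows \cite{cmlc,you} combine such a function with an invariance principle. Our computation of $\dot U$ is the usual passivity computation, used in \cite{kdl} to obtain local results for nonlinear flows. The shortest general argument of this type that we know is that of You and Mallada \cite[Thm.~1, Prop.~2]{you}. To apply it here one must still produce a saddle point, eliminate the load buses, verify that the reduced Lagrangian is differentiable and concave-convex, and supply an invariance principle for a non-Lipschitz vector field.

The closest precedents for $W$ use the derivative of the Lagrangian along a saddle flow. Niederl\"ander and Cort\'es \cite[Thm.~3.3]{nc} avoid LaSalle's principle by adding the Lagrangian to the squared distance from the saddle points. They treat the flow of an augmented Lagrangian with constraints of full rank. Niederl\"ander \cite[Thm.~3.1]{nied} treats the unaugmented flow for a strongly convex objective whose gradient is Lipschitz on bounded sets. He combines this ``Lagrangian identity,'' which he traces to Venets and to Fl{\aa}m and Ben-Israel, with an estimate on the speed of the flow and Opial's lemma. Neither result includes algebraic equations. Related devices are the mixed potential of Brayton and Moser \cite{bm} and the cross term between frequency and power flow in \cite{wdm}.

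We borrow the idea of pairing the energy with the Lagrangian from these works. What we add is to weight the term of each bus in the Lagrangian by the inertia of that bus, so that the algebraic equations need no treatment of their own. Together with fixing the limit beforehand, this leaves a proof that calls on no general convergence theorem.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:conv} proves it. Section~\ref{sec:case} gives an example with a non-Lipschitz control law, and Section~\ref{sec:concl} concludes.

\section{Network model}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector. Given scalar functions $f_j$ and a vector $\omega$, we write $f(\omega)$ for the vector with entries $f_j(\omega_j)$.

The network is a finite connected graph $(\node,\edge)$ whose lines are oriented arbitrarily. Its incidence matrix $C$ has $C_{je}=1$ if line $e$ leaves bus $j$, $C_{je}=-1$ if it enters $j$, and $C_{je}=0$ otherwise. Thus $C^T\nu=0$ exactly when $\nu$ is a multiple of $\one$.

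\textbf{Buses.} The set $\node$ is partitioned into generator buses $\gen$ and load buses $\load$. Bus $j$ has a frequency $\omega_j$, a controllable load $d_j$, a frequency-sensitive load $\hat d_j$ and a constant disturbance $P^m_j$, all measured from nominal values. It has a damping constant $D_j>0$. A generator bus has inertia $M_j>0$, and we put $M_j:=0$ for $j\in\load$.

\textbf{Branch flows.} Line $e$ has a flow deviation $P_e$ and a constant $B_e>0$. The net flow out of bus $j$ is $(CP)_j$.

\textbf{Dynamic network model.} Let $M$, $D$, $B$ be the diagonal matrices of these constants. The model of \cite{ztll} is
\begin{align}
\tfrac{d}{dt}(M\omega)&=-\bigl(d+\hat d-P^m+CP\bigr),\label{eq:bus}\\
\dot P&=BC^T\omega,\label{eq:line}\\
\hat d&=D\omega.\label{eq:dhat}
\end{align}
Row $j$ of \eqref{eq:bus} is the swing equation if $j\in\gen$. If $j\in\load$, its left side is zero and it is the algebraic power balance at bus $j$.

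\section{Optimality and stability of primary frequency control}\label{sec:main}

\subsection{Optimal load control}

The load $d_j$ is confined to a nonempty compact interval $[\underline d_j,\overline d_j]$ and has cost $c_j(d_j)$. The control objective is the following problem.

\noindent\textbf{OLC:}
\begin{align*}
\min_{\underline d\le d\le\overline d,\ \hat d}\quad & J(d,\hat d):=\sum_{j\in\node}\Bigl(c_j(d_j)+\frac{\hat d_j^2}{2D_j}\Bigr)\\
\text{subject to}\quad&\one^T(d+\hat d-P^m)=0.
\end{align*}

\begin{condition}\label{cond}
Each $c_j$ is strictly convex and continuously differentiable on $[\underline d_j,\overline d_j]$.
\end{condition}

This condition is in force from now on. In \cite{ztll} the costs are twice continuously differentiable and OLC is assumed feasible. Feasibility is automatic, since $\hat d$ has no bounds.

The control law of \cite{ztll} is
\begin{equation}\label{eq:ctrl}
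d=u(\omega),\qquad u_j(s):=\bigl[(c_j')^{-1}(s)\bigr]_{\underline d_j}^{\overline d_j}.
\end{equation}
That is, $u_j(s)$ equals $\underline d_j$ for $s\le c_j'(\underline d_j)$, equals $\overline d_j$ for $s\ge c_j'(\overline d_j)$, and equals $(c_j')^{-1}(s)$ in between. It is the unique minimizer of $c_j(z)-sz$ over $z\in[\underline d_j,\overline d_j]$. Since $c_j'$ is continuous and strictly increasing, $u_j$ is continuous and nondecreasing. The net demand of bus $j$ at frequency $s$ is
\[
f_j(s):=u_j(s)+D_js-P^m_j,
\]
so under \eqref{eq:dhat}--\eqref{eq:ctrl} the right side of \eqref{eq:bus} is $-(f(\omega)+CP)$.

\subsection{Main results}

Give each bus its own price $\nu_j$ and define
\begin{equation}\label{eq:Phi}
\Phi(\nu):=\min_{\underline d\le d\le\overline d,\ \hat d}\ \Bigl\{J(d,\hat d)-\nu^T(d+\hat d-P^m)\Bigr\}.
\end{equation}
The minimization separates into scalar problems, and its unique solution is $(d,\hat d)=(u(\nu),D\nu)$. The distributed dual of OLC asks neighboring prices to agree.

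\noindent\textbf{DOLC:}
\[
\max_\nu\ \Phi(\nu)\quad\text{subject to}\quad C^T\nu=0.
\]
Its Lagrangian is $L(\nu,\pi):=\Phi(\nu)-\nu^TC\pi$. The \emph{dual of DOLC} is the problem of minimizing $\sup_\nu L(\nu,\pi)$ over $\pi\in\R^{|\edge|}$.

A synchronized state that is balanced at every bus solves all three problems. This is the usual weak duality argument, written out in the Appendix.

\begin{Lemma}\label{lem:opt}
Suppose that
\begin{equation}\label{eq:equil}
C^T\omega^*=0,\qquad f(\omega^*)+CP^*=0,
\end{equation}
and let $d^*:=u(\omega^*)$, $\hat d^*:=D\omega^*$. Then $(d^*,\hat d^*)$ is the unique solution of OLC, $\omega^*$ is the unique solution of DOLC, and $P^*$ solves the dual of DOLC.
\end{Lemma}

A \emph{trajectory} is a continuous solution $(d,\hat d,\omega,P)$ of \eqref{eq:bus}--\eqref{eq:ctrl} on $[0,\infty)$ for which $M\omega$ and $P$ are continuously differentiable. No restriction is placed on the initial generator frequencies or branch flows. The main theorem of \cite{ztll} is as follows.

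\begin{Theorem}\label{thm:main}
For the network of Section~\ref{sec:model} under Condition~\ref{cond}, every trajectory of \eqref{eq:bus}--\eqref{eq:ctrl} has a limit $(d^*,\hat d^*,\omega^*,P^*)$ as $t\to\infty$, and
\begin{enumerate}
\item $(d^*,\hat d^*)$ is the unique solution of OLC;
\item $\omega^*$ is the unique solution of DOLC;
\item $P^*$ is a solution of the dual of DOLC.
\end{enumerate}
\end{Theorem}

\subsection{Implications}

We record two complements. Neither is used to prove Theorem~\ref{thm:main}.

\emph{1) Limiting branch flows.} Let $\Lambda:=CBC^T$ be the weighted Laplacian and $\Lambda^+$ its pseudoinverse. On any topology the proof gives
\[
P^*=P(0)-BC^T\Lambda^+\bigl(f(\omega^*)+CP(0)\bigr).
\]
If the initial flows come from phase angles, $P(0)=BC^T\phi$, the two terms containing $P(0)$ cancel. The limit is then independent of the initial state, as observed in \cite[Remark~5]{ztll}. For a similar description of the limit of a saddle flow see \cite[Cor.~3.3]{nied}.

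\emph{2) Existence and stability.} Although $u$ may not be Lipschitz, the closed loop is well posed and all its equilibria are Lyapunov stable. The standard monotonicity argument is in the Appendix.

\begin{Lemma}\label{lem:wp}
Each choice of $P(0)$ and $(\omega_j(0),\,j\in\gen)$ determines exactly one trajectory. Every constant trajectory is Lyapunov stable.
\end{Lemma}

\section{Convergence analysis}\label{sec:conv}

The proof has three steps. We construct a solution of \eqref{eq:equil} that is compatible with the initial flows, compute two derivatives, and deduce that the energy relative to that solution tends to zero.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the limit.} The function $\sum_jf_j(s)$ is continuous and tends to $\pm\infty$ as $s\to\pm\infty$, so it has a zero $\sigma$. Put $\omega^*:=\sigma\one$. The symmetric matrix $\Lambda=CBC^T$ has kernel $\R\one$, so its range is $\one^\perp$. As $f(\omega^*)+CP(0)$ is orthogonal to $\one$, it equals $\Lambda\theta_0$ for some $\theta_0$. Then $\omega^*$ and
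\[
P^*:=P(0)-BC^T\theta_0
\]
satisfy \eqref{eq:equil}. By Lemma~\ref{lem:opt} and the continuity of $u$, it suffices to show that $(\omega,P)\to(\omega^*,P^*)$.

Let
\[
x:=\omega-\omega^*,\qquad \theta(t):=\theta_0+\int_0^tx(\tau)\,d\tau,\qquad q:=\Lambda\theta.
\]
Integrating \eqref{eq:line} gives $P-P^*=BC^T\theta$, and so $q=C(P-P^*)$. Let $g_j(s):=f_j(\sigma+s)-f_j(\sigma)$. This function is continuous, $g_j(0)=0$, and
\begin{equation}\label{eq:sector}
s\,g_j(s)\ge D_js^2
\end{equation}
because $u_j$ is nondecreasing. By \eqref{eq:equil}, equation \eqref{eq:bus} now reads
\begin{equation}\label{eq:osc}
\tfrac{d}{dt}(Mx)=-r,\qquad r:=g(x)+q.
\end{equation}
In particular $r_j=0$ at every load bus.

\emph{Step 2: two derivatives.} Define
\begin{align*}
U&:=\tfrac12x^TMx+\tfrac12\theta^T\Lambda\theta,\\
W&:=\sum_{j\in\gen}M_j\Bigl(\int_0^{x_j}g_j(s)\,ds+x_jq_j\Bigr).
\end{align*}
Neither involves $x_j$ for $j\in\load$, so both are continuously differentiable in $t$. From \eqref{eq:osc} and $\dot\theta=x$,
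\begin{align}
\dot U&=-x^Tr+x^Tq=-x^Tg(x)\le-x^TDx,\label{eq:dU}\\
\dot W&=\sum_{j\in\gen}r_jM_j\dot x_j+x^TM\dot q=-\|r\|^2+x^TM\Lambda x.\label{eq:dW}
\end{align}

\emph{Step 3: the energy tends to zero.} Since $P-P^*=BC^T\theta$ and $\Lambda\Lambda^+\Lambda=\Lambda$, we have
\begin{equation}\label{eq:pot}
\theta^T\Lambda\theta=(P-P^*)^TB^{-1}(P-P^*)=q^T\Lambda^+q.
\end{equation}
By \eqref{eq:dU} the nonnegative function $U$ is nonincreasing, and $\int_0^\infty\|x\|^2dt<\infty$. As $U$ is bounded, so are $x_j$ for $j\in\gen$ and $P$, hence also $q$ and $W$. Integrating \eqref{eq:dW} therefore gives $\int_0^\infty\|r\|^2dt<\infty$.

Since $\|x\|^2+\|r\|^2$ is integrable, there are times $t_k\to\infty$ along which $x\to0$ and $r\to0$. Along these times $q=r-g(x)\to0$, so $U(t_k)\to0$ by \eqref{eq:pot}. Because $U$ is nonincreasing, $U(t)\to0$ as $t\to\infty$.

Hence $P\to P^*$, $q\to0$, and $x_j\to0$ for $j\in\gen$. For $j\in\load$, \eqref{eq:sector} and $r_j=0$ give $D_j|x_j|\le|g_j(x_j)|=|q_j|\to0$.
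\end{IEEEproof}

\begin{Remark}
The origin of $W$ is as follows. Since $\nabla\Phi=-f$, the bracket in its definition, summed over all buses without weights, equals $\Phi(\omega^*)-L(\omega,P)$. Differentiating that sum would give the Lagrangian identity of \cite{nied}, but the sum contains the load-bus frequencies, which have no differential equation. The weights $M_j$ delete exactly those terms. Nothing is lost, because the mismatch at a load bus is already zero. The only cost is that the last term of \eqref{eq:dW} is an indefinite quadratic form in $x$, and \eqref{eq:dU} makes every such form integrable.
\end{Remark}

\section{Case study}\label{sec:case}

A small example shows what a proof at full strength has to cover. Take the path $1\to2\to3$ with $\gen=\{2\}$, $P^m=0$ and $M_2=D_j=B_e=1$. Let $c_j(z)=z^4/4$ on $[-1,1]$, which the hypotheses of \cite{ztll} allow. Then $u_j(s)=s^{1/3}$ for $|s|\le1$. So the swing equation is not Lipschitz at the equilibrium $(\omega^*,P^*)=(0,0)$, and $\Phi$ has no Hessian there.

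Start from $\omega_2=0$ and $P_{12}=P_{23}=1$. Substitution shows that the trajectory has $\omega_2\equiv0$, $P_{12}=P_{23}=p$ and $\omega_3=-\omega_1=w$, where
\[
\dot p=-w,\qquad w^{1/3}+w=p.
\]
While $p>0$ we have $0<w\le p^3$, so $\frac{d}{dt}p^{-2}\le2$. Therefore $p(t)\ge(1+2t)^{-1/2}$ for all $t$. The flows tend to zero by Theorem~\ref{thm:main}, but not exponentially. Arguments that produce an exponential rate, such as those of \cite{wdm,quli}, thus cannot give the theorem for all admissible costs.

\section{Conclusion}\label{sec:concl}

We have reproved the main theorem of \cite{ztll} for the linearized network model, with arbitrary connected topology, arbitrary initial flows and saturating loads. Convergence follows from the two derivatives \eqref{eq:dU} and \eqref{eq:dW}, and it uses only that the control law is continuous and nondecreasing. The cost functions enter again only to identify the limit as optimal.

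\appendix[Proofs of Lemmas]

\subsubsection{Proof of Lemma~\ref{lem:opt}}
By \eqref{eq:equil}, $\omega^*$ is a multiple of $\one$ and $d^*+\hat d^*-P^m=-CP^*$. Since $\one^TC=0$, the point $(d^*,\hat d^*)$ is feasible for OLC.

First take $\nu=\omega^*$ in \eqref{eq:Phi}. The expression in braces has the unique minimizer $(d^*,\hat d^*)$, and it equals $J$ on the feasible set of OLC. So $(d^*,\hat d^*)$ is the unique solution of OLC, and $J(d^*,\hat d^*)=\Phi(\omega^*)$.

Next take any $\nu$ and evaluate the braces at $(d^*,\hat d^*)$. This gives $\Phi(\nu)\le\Phi(\omega^*)+\nu^TCP^*$, that is,
\[
L(\nu,P^*)\le\Phi(\omega^*).
\]
Equality requires $(d^*,\hat d^*)$ to be the minimizer for $\nu$, hence $D\omega^*=D\nu$ and $\nu=\omega^*$. On the feasible set of DOLC we have $L(\nu,P^*)=\Phi(\nu)$, so $\omega^*$ is the unique solution of DOLC. Finally, for every $\pi$,
\[
\sup_\nu L(\nu,P^*)\le\Phi(\omega^*)=L(\omega^*,\pi)\le\sup_\nu L(\nu,\pi),
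\]
so $P^*$ solves the dual of DOLC. \qed

\subsubsection{Proof of Lemma~\ref{lem:wp}}
Each $f_j$ is continuous and $f_j(s)-D_js$ is nondecreasing. So $f_j$ is a bijection of $\R$ with a Lipschitz inverse, and the equation at a load bus says $\omega_j=f_j^{-1}(-(CP)_j)$. Substituting this leaves an ordinary differential equation for $P$ and $(\omega_j,\,j\in\gen)$ with a continuous right side. Such an equation has a local solution from every point, and a maximal solution that stays bounded exists for all $t\ge0$ \cite[Ch.~II]{hartman}.

For two solutions $(\omega,P)$ and $(\tilde\omega,\tilde P)$ with difference $(y,z)$,
\[
\tfrac{d}{dt}\bigl(y^TMy+z^TB^{-1}z\bigr)=-2y^T\bigl(f(\omega)-f(\tilde\omega)\bigr)\le0.
\]
This gives uniqueness. A constant solution exists by the construction of $(\omega^*,P^*)$ in Step~1, and comparison with it gives boundedness, hence global existence. The same comparison gives the stability of every constant solution, since the remaining variables are continuous functions of $P$ and the generator frequencies. \qed

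\begin{thebibliography}{99}

\bibitem{schweppe}
F.~C. Schweppe, R.~D. Tabors, J.~L. Kirtley, H.~R. Outhred, F.~H. Pickel, and A.~J. Cox, ``Homeostatic utility control,'' \emph{IEEE Trans. Power App. Syst.}, vol.~PAS-99, no.~3, pp.~1151--1163, 1980.

\bibitem{ztll}
C.~Zhao, U.~Topcu, N.~Li, and S.~Low, ``Design and stability of load-side primary frequency control in power systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~5, pp.~1177--1189, 2014. arXiv:1305.0585.

\bibitem{ahu}
K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{bergenhill}
A.~R. Bergen and D.~J. Hill, ``A structure preserving model for power system stability analysis,'' \emph{IEEE Trans. Power App. Syst.}, vol.~PAS-100, no.~1, pp.~25--35, 1981.

\bibitem{mzl}
E.~Mallada, C.~Zhao, and S.~Low, ``Optimal load-side control for frequency regulation in smart grids,'' arXiv:1410.2931.

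\bibitem{kdl}
A.~Kasis, E.~Devane, and I.~Lestas, ``Primary frequency regulation with load-side participation: stability and optimality,'' arXiv:1602.02800.

\bibitem{cmlc}
A.~Cherukuri, E.~Mallada, S.~Low, and J.~Cort\'es, ``The role of convexity in saddle-point dynamics: Lyapunov function and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~8, pp.~2449--2464, 2018.

\bibitem{you}
P.~You and E.~Mallada, ``Saddle flow dynamics: Observable certificates and separable regularization,'' arXiv:2009.14714.

\bibitem{nc}
S.~K. Niederl\"ander and J.~Cort\'es, ``Distributed coordination for nonsmooth convex optimization via saddle-point dynamics,'' arXiv:1606.09298.

\bibitem{nied}
S.~K. Niederl\"ander, ``On the Arrow--Hurwicz differential system for linearly constrained convex minimization,'' arXiv:2301.00177.

\bibitem{bm}
R.~K. Brayton and J.~K. Moser, ``A theory of nonlinear networks. I,'' \emph{Quart. Appl. Math.}, vol.~22, no.~1, pp.~1--33, 1964.

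\bibitem{wdm}
E.~Weitenberg, C.~De~Persis, and N.~Monshizadeh, ``Exponential convergence under distributed averaging integral frequency control,'' arXiv:1608.03798.

\bibitem{quli}
G.~Qu and N.~Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol.~3, no.~1, pp.~43--48, 2019.

\bibitem{hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. SIAM, 2002.

\end{thebibliography}

\end{document}
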